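# Two-Sided Bounds on the Number of Simplices Needed to Convexify All-Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonconvex all-quadratic program with $n$ variables and $p$ quadratic constraints. We ask how many simplices are needed to cover its polytope so that, on each simplex, every quadratic function has a convex underestimator with uniform error at most $\varepsilon$. For arbitrary Hessians and every $\varepsilon>0$, a determinant minimization problem gives this number up to a factor $O(\ln(n(p+2)))^{n/2}$, provided that the polytope fills a fraction $e^{-O(n)}$ of an enclosing ball, as a cube does. For independent Gaussian Hessians on a cube, fixed normalized accuracy and polynomially many constraints, the number is $\min\{p+1,n\}^{n/4}n^{o(n)}$ with high probability. On the same data, once $p\ge\ln^2n$, underestimators that come from a convex-concave splitting, as in Raber's simplicial method, need $n^{n/2+o(n)}$ simplices. Our partitions are constructed probabilistically, not by bisection.

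**Key words:** Branch-and-bound, Convex envelope, D.c. decomposition, Indefinite quadratic optimization, Simplicial partition

## 1. Introduction

Pooling, packing and location problems lead to programs whose objective and constraints are nonconvex quadratic functions. Branch-and-bound methods divide the domain into cells and replace these functions by convex or affine underestimators on each cell. Simplices are attractive cells because their subproblems are small. Here we study how many of them are needed.

Let $n\ge2$ and consider the all-quadratic program

$$\min\{f^0(x): f^i(x)\le0\ (i=1,\dots,p),\ x\in P\},\qquad f^i(x)=x^TQ^ix+(d^i)^Tx+c^i,\tag{1}$$

with symmetric matrices $Q^i$ and $c^0=0$. The polytope $P$ has interior points and is scaled to lie in the Euclidean unit ball $U$. Put $\vartheta=\operatorname{vol}P/\operatorname{vol}U$. By *the cube* we mean $P=[-n^{-1/2},n^{-1/2}]^n$. It has $\vartheta\ge3^{-n}$, since $\operatorname{vol}U\le(2\pi e/n)^{n/2}$.

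Raber [14] splits $Q^i=C^i+D^i$ with $C^i\succeq0\succeq D^i$, interpolates the concave part at the vertices of a simplex, and linearizes the convex part. His convergence proof and one of his stopping rules rest on a uniform bound for the resulting error. On random problems his method solves more linear programs than the rectangular method of Al-Khayyal et al. [1], by a ratio that grows with $n$. He names the neglected convex part as one cause, and he also considers the relaxation which keeps it.

The choice of the splitting has been studied by Bomze and Locatelli [4], by Anstreicher and Burer [2], and recently by Pirani [11]. Vavasis [15] subdivides only the directions of negative curvature. Optimal triangle densities for piecewise linear approximation of one indefinite function of two variables are treated in [13, 3, 5]. We know of no published estimate of the optimal number of simplices for convex underestimation of a system of quadratic functions in high dimension.

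Call an $n$-simplex $S$ *$\varepsilon$-convex* if for every $i$ there is a convex function lying between $f^i-\varepsilon$ and $f^i$ on $S$. Let $N(\varepsilon)$ be the least number of $\varepsilon$-convex simplices with disjoint interiors that cover $P$. As in [14], they may extend beyond $P$. No branching rule and no choice of convex underestimators can reach uniform accuracy $\varepsilon$ with fewer simplices.

Call a matrix $H\succ0$ *admissible* if

$$H+Q^i\succ0\quad\text{and}\quad\operatorname{tr}\big(H(H+Q^i)^{-1}\big)\le n+1,\qquad i=0,\dots,p.\tag{2}$$

Large multiples of $I$ are admissible. Define

$$\Phi(\varepsilon)=\inf\{\det(I+H/\varepsilon)^{1/2}:H\text{ admissible}\},\qquad L=\ln(n(p+2)).$$

Our main result is that, for an absolute constant $K$,

$$16^{-n}\vartheta\,\Phi(\varepsilon)\le N(\varepsilon)\le(KL)^{n/2}\,\Phi(\varepsilon).$$

In (2), positive eigenvalues compensate for negative ones. A splitting gives up this compensation, and we show that the loss can be superexponential in $n$. The lower bound on $N(\varepsilon)$ concerns uniform accuracy, so a run that prunes early may use fewer simplices. For splittings we also prove a lower bound that allows pruning.

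The upper bound draws on known ideas. An indefinite form can be nearly convex on a random simplex because random sections of the $\ell_1$-ball are small (Kashin [8]). The block argument by which we prove this is the one Loh and Wainwright [10] use for restricted eigenvalue conditions. We also use Maurey's sampling argument [12] and the Gaussian–Delaunay tessellation of Gusakova et al. [7].

Section 2 deals with a single simplex. Section 3 constructs the partition, and Section 4 proves the main theorem. Random problems are analysed in Section 5. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## 2. Convex relaxations over a simplex

For an $n$-simplex $S=[v_0,\dots,v_n]$ put

$$\nu(S,Q)=\max_{x,y\in S}\,-(x-y)^TQ(x-y),\qquad\nu(S)=\max_i\nu(S,Q^i).$$

The first lemma shows that $\nu(S)$ measures the best possible error. It also shows that linear programs of the size used in [14] suffice to exploit a small value of $\nu(S)$.

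LEMMA 1. *(a) If $S$ is $\varepsilon$-convex, then $\nu(S)\le4\varepsilon$.*

*(b) If $\nu(S)\le\varepsilon$, then $S$ is $\varepsilon$-convex, and for every $y\in S$ the function $l^i_y(x)=f^i(y)+\nabla f^i(y)^T(x-y)-\varepsilon$ underestimates $f^i$ on $S$.*

*(c) Let $\nu(S)\le\varepsilon$ and $\eta\in\mathbb R$, and let $y$ be a local minimizer of $F=\max\{f^0-\eta,f^1,\dots,f^p\}$ on $S\cap P$. If $F(y)>\varepsilon$, then the linear program*

$$\min\{l_y^0(x):l^i_y(x)\le0\ (i=1,\dots,p),\ x\in S\cap P\}\tag{3}$$

*is infeasible or has a value greater than $\eta$.*

*Proof.* (a) For $x,y\in S$, convexity of the underestimator gives

$$-\tfrac14(x-y)^TQ^i(x-y)=f^i\big(\tfrac{x+y}2\big)-\tfrac12\big(f^i(x)+f^i(y)\big)\le\varepsilon.$$

(b) We have $f^i(x)-l^i_y(x)=(x-y)^TQ^i(x-y)+\varepsilon\ge0$ on $S$. Hence the convex function $\max_{y\in S}l^i_y$ lies between $f^i-\varepsilon$ and $f^i$.

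(c) The function $\tilde F=\varepsilon+\max\{l_y^0-\eta,l^1_y,\dots,l^p_y\}$ is convex and differs from $F$ by $O(\|x-y\|^2)$. So $y$ minimizes $\tilde F$ on $S\cap P$, and $\tilde F>\varepsilon$ there. □

For $M\succeq0$ and $x\in S$ with barycentric coordinates $\lambda_j$, let

$$e_{S,M}(x)=\sum_{j=0}^n\lambda_j(v_j-x)^TM(v_j-x).$$

This is a variance, so

$$e_{S,M}(x)\le\max_j\,(v_j-w)^TM(v_j-w)\quad\text{for every }w\in\mathbb R^n.\tag{4}$$

A *splitting relaxation* on $S$ chooses $Q^i=C^i+D^i$ with $C^i\succeq0\succeq D^i$ and replaces $x^TD^ix$ by its convex envelope, which is its affine interpolant. The splittings may depend on $S$. The error in $f^i$ is $e_{S,-D^i}(x)$. The affine underestimator of [14] has the additional error $(x-v_0)^TC^i(x-v_0)$. We define $N_{\rm dc}(\varepsilon)$ like $N(\varepsilon)$, but require the accuracy $\varepsilon$ to be reached by splitting relaxations.

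LEMMA 2. *There is a set $Z\subset S$ of at most $4^n$ points such that, for $M\succeq0$ and $x\in S$, some $z\in Z$ satisfies $(x-z)^TM(x-z)\le e_{S,M}(x)/n$. Moreover, for $\gamma>0$,*

$$\operatorname{vol}\{x\in S\cap U:e_{S,M}(x)\le\gamma\}\le\frac{32^{n/2}\operatorname{vol}U}{\det(I+nM/\gamma)^{1/2}}.\tag{5}$$

*Proof.* Let $Z$ consist of the $\binom{2n}n$ averages of $n$ vertices, with repetitions allowed. Draw $n$ vertices independently with probabilities $\lambda_j$ and let $z$ be their average. Then $\mathbb E(x-z)^TM(x-z)=e_{S,M}(x)/n$, which proves the first claim.

The set in (5) is therefore covered by the sets

$$\{x:\|x\|^2+(n/\gamma)(x-z)^TM(x-z)\le2\},\qquad z\in Z.$$

Each is a sublevel set of a nonnegative quadratic function with matrix $I+nM/\gamma$. Its volume is thus at most $2^{n/2}\det(I+nM/\gamma)^{-1/2}\operatorname{vol}U$. □

The next lemma explains condition (2). Let $W$ be the matrix with columns $v_j-v_0$, $j=1,\dots,n$.

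LEMMA 3. *If $\nu>0$ and $\nu(S)\le\nu$, then $H=2n\nu(WW^T)^{-1}$ is admissible.*

*Proof.* Fix $i$ and put

$$R=\frac{W^T(H+Q^i)W}{2n\nu}=I+\frac{W^TQ^iW}{2n\nu}.$$

We must show that $R\succ0$ and $\operatorname{tr}R^{-1}\le n+1$.

Let $u\ne0$ have positive and negative parts $u^\pm$. The points $v_0+Wu^\pm/\|u\|_1$ lie in $S$, so $u^TW^TQ^iWu\ge-\nu\|u\|_1^2$. Since $(n+1)+(n-1)=2n$, the Cauchy–Schwarz inequality gives, for each $j$,

$$\|u\|_1^2\le2n\Big(\frac{u_j^2}{n+1}+\sum_{l\ne j}u_l^2\Big).$$

Hence $u^TRu\ge\frac n{n+1}u_j^2$ for each $j$, and $R\succ0$. Taking for $u$ the $j$-th column of $R^{-1}$ gives $(R^{-1})_{jj}\le(n+1)/n$. Now sum over $j$. □

## 3. A random simplicial partition

Fix an admissible $H$. By (2), the eigenvalues $\beta$ of $H^{-1/2}Q^iH^{-1/2}$ exceed $-1$ and satisfy $\sum\beta/(1+\beta)\ge-1$. Let $B^i$ arise from this matrix by replacing each $\beta$ with $\beta'=\min\{\beta,2\}$, and put $a_i=\operatorname{tr}B^i$. Since $\beta/(1+\beta)\le\beta'-\beta'^2/4$, we obtain

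$$B^i\preceq H^{-1/2}Q^iH^{-1/2},\qquad\|B^i\|\le2,\qquad\|B^i\|_F^2\le4(a_i+1).\tag{6}$$

We will tile space with Gaussian simplices and subdivide those on which some $B^i$ is far from convex.

For $g=(g_0,\dots,g_n)$ with $g_j\in\mathbb R^n$, let $[g]$ be the convex hull of these points and let $A^i=(g_j^TB^ig_l)_{j,l=0}^n$. Put $K_1=17\cdot128$. Call a nonempty set $J\subset\{0,\dots,n\}$ *bad* if for some $i$ the principal submatrix $A^i_J$ satisfies

$$\|A^i_J-a_iI\|>\frac{a_i+1}4+K_1L|J|.$$

Let $k=k(g)$ be the largest cardinality of a union of pairwise disjoint bad sets. Let $\rho=\max\{1,\max_j\|g_j\|/\sqrt n\}$.

LEMMA 4. *If $[g]$ is an $n$-simplex, it can be partitioned into at most $w(g)=2^n\rho^{2n+2}e^{3Lk}$ simplices $S$ with $\nu(S,B^i)\le53K_1L$ for all $i$.*

*Proof.* Let $J$ be a union attaining $k$. Then no subset of its complement is bad. Fix $i$ and drop this index. We first show that

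$$u^TAu\ge-13K_1L\|u\|_1^2\quad\text{whenever $u$ vanishes on }J.\tag{7}$$

Put $m=\max\{1,\lceil(a+1)/(8K_1L)\rceil\}$ and $\zeta=(a+1)/4+2K_1Lm$. Then

$$\zeta\le4K_1Lm,\qquad2\zeta\le a+1+4K_1L.$$

Write $u=\sum_tu^{(t)}$, where $u^{(1)}$ carries the $m$ entries of largest modulus, $u^{(2)}$ the next $m$, and so on. Since $\|u^{(t+1)}\|\le\|u^{(t)}\|_1/\sqrt m$, we have $\sum_t\|u^{(t)}\|\le\|u\|+\|u\|_1/\sqrt m$. The joint support of two blocks has at most $2m$ elements and is not bad. Therefore

$$|u^T(A-aI)u|\le\zeta\Big(\sum_t\|u^{(t)}\|\Big)^2\le2\zeta\Big(\|u\|^2+\frac{\|u\|_1^2}m\Big).$$

It follows that $u^TAu\ge-(1+4K_1L)\|u\|^2-8K_1L\|u\|_1^2$, which gives (7).

Next put $\kappa=\lceil8n(n+1)\rho^2\rceil$. Then $\kappa\le e^{3L}\rho^2$. We partition $[g]$ so that each barycentric coordinate $\lambda_j$ with $j\in J$ varies by at most $1/\kappa$ on each piece. For $k=0$ there is nothing to do. The edgewise subdivision [6] divides an $r$-simplex into $\kappa^r$ simplices, on each of which every barycentric coordinate varies by at most $1/\kappa$. For $k=n+1$ we apply it to $[g]$.

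For $1\le k\le n$ we apply it to the $k$-simplex onto which $x\mapsto(\lambda_j)_{j\in J}$ maps $[g]$. The preimage of a piece is defined by $(k+1)+(n+1-k)=n+2$ inequalities. An $n$-polytope with at most $n+2$ facets can be partitioned into at most $2^n$ simplices. Indeed, a chosen vertex is missed by at most two facets, the polytope is the union of the pyramids over these, and induction applies to each facet. In all cases we obtain at most $2^n\kappa^k\le w(g)$ simplices.

Let $x,y$ lie in one of them, and let $u$ be the difference of their barycentric coordinates in $[g]$. Write $u=u'+u''$, where $u'$ is supported on $J$ and $u''$ vanishes there. Then $\|u\|_1\le2$ and $\|u'\|_1\le(n+1)/\kappa$. The entries of $A$ have modulus at most $2n\rho^2$. By (7),

$$(x-y)^TB(x-y)=u''^TAu''+u'^TA(u+u'')\ge-52K_1L-\frac{8n(n+1)\rho^2}\kappa\ge-53K_1L.\qquad\square$$

LEMMA 5. *If $g_0,\dots,g_n$ are independent standard Gaussian vectors, then $\mathbb E\,e^{12Lk}\le e$.*

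*Proof.* Let $|J|=m$ and let $u\in\mathbb R^J$ be a unit vector. Then $u^TA^i_Ju=\xi^TB^i\xi$, where $\xi=\sum u_jg_j$ is standard Gaussian. For $|t|\le1/4$ we have $e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Diagonalizing $B^i$ and using (6), we get

$$\mathbb E\exp\Big(\pm\frac{\xi^TB^i\xi-a_i}{64}\Big)\le\exp\frac{2\|B^i\|_F^2}{64^2}\le\exp\frac{a_i+1}{512}.$$

By Markov's inequality, $|\xi^TB^i\xi-a_i|$ exceeds $(a_i+1)/8+K_1Lm/2$ with probability at most $2e^{-17Lm}$.

The unit sphere of $\mathbb R^J$ has a $1/4$-net of at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net (see [16]). Hence

$$\Pr(J\text{ is bad})\le2(p+1)9^me^{-17Lm}\le e^{-14Lm}.$$

For disjoint sets these events are independent, and there are at most $(n+1)^m\le e^{Lm}$ sets of size $m$. Summing over all families of pairwise disjoint sets gives

$$\mathbb E\,e^{12Lk}\le\prod_{J\neq\emptyset}\big(1+e^{-2L|J|}\big)\le\exp\sum_{m\ge1}e^{-Lm}\le e.\qquad\square$$

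We now describe the tessellation of [7] in convenient coordinates. Let $\varphi$ be the standard Gaussian density, and take a Poisson process of points $(v,h)\in\mathbb R^n\times\mathbb R$ with intensity $\varphi(v)e^h\,dv\,dh$. Suppose that $n+1$ of its points, with affinely independent $v_j$, lie on the graph of $\alpha(v)=\alpha_0+\theta^Tv$, and that all other points lie strictly above this graph. Then $[v_0,\dots,v_n]$ is called a *cell*. We write it as $\theta+[g]$ with $g_j=v_j-\theta$, and we put $\Delta(g)=n!\operatorname{vol}[g]$.

The following facts are known from [7]. We include a short proof.

LEMMA 6. *The cells have disjoint interiors and almost surely cover almost all of $\mathbb R^n$. If $\psi(\theta,g)\ge0$ is measurable and symmetric in $g_0,\dots,g_n$, then*

$$\mathbb E\sum_{\text{cells}}\psi(\theta,g)=\frac1{n+1}\,\mathbb E\Big[\Delta(g)\int_{\mathbb R^n}\psi(\theta,g)\,d\theta\Big],\tag{8}$$

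*where on the right the $g_j$ are independent standard Gaussian vectors. For such vectors, $\mathbb E\Delta^2=(n+1)!$.*

*Proof.* Let $\alpha,\alpha'$ belong to two different cells. Then $\alpha\ge\alpha'$ at the vertices of the first cell, with strict inequality at one of them. So $\alpha>\alpha'$ in the interior of the first cell, and likewise $\alpha'>\alpha$ in the interior of the second. Thus the interiors are disjoint.

The region below the graph of $\alpha$ has intensity measure $z=e^{\alpha_0+\|\theta\|^2/2}$. By the multivariate Mecke equation [9, Theorem 4.4], the left side of (8) equals

$$\frac1{(n+1)!}\int\psi\,e^{-z}\prod_{j=0}^n\varphi(v_j)e^{h_j}\,dv_j\,dh_j.$$

Substitute $h_j=\alpha_0+\theta^Tv_j$. The Jacobian is $\Delta$, and $\varphi(v_j)e^{h_j}=z\varphi(g_j)$. Since $\int z^{n+1}e^{-z}\,d\alpha_0=n!$, formula (8) follows.

Now $\Delta$ is the absolute determinant of the matrix with rows $(1,g_j^T)$. Rotating the column of ones onto a coordinate axis shows that $\Delta^2$ is distributed as $n+1$ times the squared determinant of an $n\times n$ standard Gaussian matrix. So $\mathbb E\Delta^2=(n+1)!$.

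By (8), the expected number of cells containing a given point in their interior is $\mathbb E\Delta^2/(n+1)!=1$. This number is at most one, so it equals one almost surely. Fubini's theorem completes the proof. □

## 4. The number of simplices

THEOREM 1. *There is an absolute constant $K$ such that, for every program (1) with $P\subset U$ and every $\varepsilon>0$,*

$$16^{-n}\vartheta\,\Phi(\varepsilon)\le N(\varepsilon)\le(KL)^{n/2}\,\Phi(\varepsilon).$$

*The lower bound also holds if the simplices may overlap. The upper bound is achieved by simplices with $\nu(S)\le\varepsilon$ that cover $U$.*

*Proof.* Let $S$ be $\varepsilon$-convex and put $M=(WW^T)^{-1}$. By Lemmas 1(a) and 3, $H=8n\varepsilon M$ is admissible. By (4) with $w=v_0$, we have $e_{S,M}\le1$ on $S$. So (5) gives

$$\frac{\operatorname{vol}(S\cap U)}{\operatorname{vol}U}\le\frac{32^{n/2}}{\det(I+H/(8\varepsilon))^{1/2}}\le\frac{16^n}{\Phi(\varepsilon)}.$$

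This proves the lower bound.

For the upper bound, choose an admissible $H$ with $\det(I+H/\varepsilon)^{1/2}\le2\Phi(\varepsilon)$. Put $\tau=\varepsilon/(53K_1L)$ and substitute $x=\sqrt\tau H^{-1/2}\xi$. The ball $U$ becomes the ellipsoid $\mathcal E=(H/\tau)^{1/2}U$. In $\xi$-space, take all cells that meet $\mathcal E$ and partition them by Lemma 4. By (6) and the translation invariance of $\nu$, the corresponding simplices in $x$-space satisfy $\nu(S)\le\varepsilon$.

A cell $\theta+[g]$ meets $\mathcal E$ exactly when $\theta\in\mathcal E-[g]$. By Lemma 2 and (4), with $M=I$ and $w=0$, the set $[g]$ is covered by $4^n$ balls of radius $\rho$. Comparing support functions shows that $\mathcal E+\rho U\subset\sqrt2\,\rho\,(I+H/\tau)^{1/2}U$. By (8), the expected number of simplices is therefore at most

$$(8\sqrt2)^n\operatorname{vol}U\,\det(I+H/\tau)^{1/2}\ \mathbb E\big[\Delta\,\rho^{3n+2}e^{3Lk}\big].\tag{9}$$

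Since $\mathbb E\|g_j\|^{2m}\le(n+2m)^m$, we have $\mathbb E\rho^{12n+8}\le1+(n+1)17^{6n+4}$. Apply Hölder's inequality with exponents $2,4,4$, together with Lemmas 5 and 6. The expectation in (9) is then at most $e^{O(n)}\sqrt{(n+1)!}$. Furthermore,

$$\sqrt{(n+1)!}\,\operatorname{vol}U\le e^{O(n)},\qquad\det(I+H/\tau)\le(53K_1L)^n\det(I+H/\varepsilon).$$

So (9) is at most $(KL)^{n/2}\Phi(\varepsilon)$.

Hence some realization has at most this many simplices and covers almost all of $\mathcal E$. The union of these finitely many simplices is closed, so it contains $\mathcal E$. □

REMARK 1. This partition depends only on the Hessians and on $\varepsilon$. By Lemma 1(c), one local minimization and one linear program (3) per simplex either prove that (1) has no feasible point with $f^0\le\eta$, or produce $y\in P$ with $f^0(y)\le\eta+\varepsilon$ and $f^i(y)\le\varepsilon$ for $i\ge1$. For $p=0$ the value of (3) is $f^0(y)-\varepsilon$, so the best of the local minimizers is certified to be $\varepsilon$-optimal.

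REMARK 2. The factor $L^{n/2}$ cannot be dropped. Divide the variables into $n/b$ blocks of size $b$, with $b$ of order $\ln n$. Take the Hessians $-aa^T$, where $a$ runs through a $1/2$-net of at most $5^b$ unit vectors in each block. Then $L=O(b)$, and $H=2I$ is admissible, so $\Phi(\varepsilon)\le(3/\varepsilon)^{n/2}$ for $\varepsilon\le1$. By Lemma 1(a), an $\varepsilon$-convex simplex has squared diameter at most $16\varepsilon n/b$. On the cube, (5) with $M=I$ now gives $N(\varepsilon)\ge e^{-O(n)}L^{n/2}\Phi(\varepsilon)$.

For splittings, the following bound applies to the leaves of any branch-and-bound tree, whatever the initial simplex and the branching rule.

PROPOSITION 1. *Let $X$ be the feasible set of (1), and let $f^0\le\eta+\gamma$ on $X$ with $\gamma>0$. Suppose that $X$ is covered by $N$ simplices, on each of which some splitting relaxation is infeasible or has value at least $\eta$. If $-\mu_1,\dots,-\mu_r$ are the negative eigenvalues of $Q^0$, then*

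$$N\ge32^{-n/2}\,\frac{\operatorname{vol}X}{\operatorname{vol}U}\prod_{j=1}^r\Big(1+\frac{n\mu_j}\gamma\Big)^{1/2}.$$

*Proof.* Let $S$ be one of the simplices and put $M=-D^0$. Every $x\in X\cap S$ is feasible for the relaxation, so $f^0(x)-e_{S,M}(x)\ge\eta$. Thus $e_{S,M}(x)\le\gamma$. Since $M\succeq0$ and $M\succeq-Q^0$, monotonicity of eigenvalues gives $\det(I+nM/\gamma)\ge\prod_j(1+n\mu_j/\gamma)$. Now apply (5). □

EXAMPLE. Let $p=0$. Suppose that $Q^0$ has the eigenvalue $-1$ on a subspace $V$ of dimension $r\ge1$, and that its other $s=n-r$ eigenvalues are positive. Then

$$\Phi(\varepsilon)=\Big(1+\frac{n+1}{(s+1)\varepsilon}\Big)^{r/2}.$$

For the upper estimate, take $H=tI$ on $V$ with $t>(n+1)/(s+1)$, and $H=\delta I$ on $V^\perp$. As $\delta\to0$, the trace in (2) tends to $rt/(t-1)<n+1$.

For the lower estimate, let $H$ be admissible and let $-b_1,\dots,-b_r$ be the negative eigenvalues of $H^{-1/2}Q^0H^{-1/2}$. Then $\sum1/(1-b_j)\le n+1$, so the mean of the $b_j$ is at most $(s+1)/(n+1)$. By the Courant–Fischer theorem, the eigenvalues of the compression of $H$ to $V$, suitably ordered, are at least $1/b_j$. Hence $\det(I+H/\varepsilon)\ge\prod_j(1+1/(\varepsilon b_j))$, and Jensen's inequality gives the formula.

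Now take the cube, with $r=s=n/2$, $\|Q^0\|\le1$, $\|d^0\|\le1$ and a fixed $\varepsilon\le1$. By Remark 1, $O(\ln n)^{n/2}$ linear programs (3) certify an $\varepsilon$-optimal solution. By Proposition 1 with $\gamma=5$, every run based on splittings needs at least $n^{n/4}e^{-O(n)}$ simplices to do so.

## 5. Random test problems

The test problems of [14] have dense random Hessians. We analyse a Gaussian counterpart. Put $q=p+1$ and

$$Q^i=\frac{Y^i+(Y^i)^T}{\sqrt{2n}},\qquad i=0,\dots,p,\tag{10}$$

where all entries of the $Y^i$ are independent standard Gaussian variables. The matrix $\bar Q=q^{-1/2}\sum_iQ^i$ has the same distribution as each $Q^i$. We let $n\to\infty$ and assume that $p$ is bounded by a polynomial in $n$.

For a symmetric matrix $A$, let $A_-\succeq0$ be its negative part. Then

$$\operatorname{tr}A_-=\max\{-\operatorname{tr}(AR):0\preceq R\preceq I\}.\tag{11}$$

Put $K_2=8\cdot56^2$ and $m_0=K_2n\ln n/q$.

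LEMMA 7. *With probability tending to one, the following statements hold.*

*(a) $\|\bar Q\|\le3$, and $\|Q^i\|\le3$ and $|\operatorname{tr}Q^i|\le\ln n$ for all $i$.*

*(b) If $q\le n$, then $\operatorname{tr}(\bar QQ^i)\ge n/(2\sqrt q)$ for all $i$.*

*(c) For every integer $m\in[m_0,n]$ and every $n\times m$ matrix $V$ with orthonormal columns,*

$$\Psi(V):=\frac1q\sum_i\operatorname{tr}(V^TQ^iV)_-\ge\frac{m^{3/2}}{10\sqrt n}.$$

*Proof.* We use Gaussian concentration [16]: a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2\Lambda^2)}$.

(a) The standard bound $\mathbb E\lambda_{\max}(Q^i)\le2$ and concentration give $\Pr(\|Q^i\|>3)\le2e^{-n/4}$. The trace is centred normal with variance $2$. A union bound proves (a).

(b) We have $\sqrt q\operatorname{tr}(\bar QQ^i)=\|Q^i\|_F^2+\sum_{j\ne i}\operatorname{tr}(Q^jQ^i)$. The first term is $2/n$ times a chi-square variable with $n(n+1)/2$ degrees of freedom. It lies in $[3n/4,2n]$ except with exponentially small probability. Given such a $Q^i$, the second term is centred normal with variance at most $4n$. It is below $-n/4$ with probability at most $e^{-n/128}$.

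(c) Fix $V$. The matrix $A=\sqrt n\,V^TQ^iV$ belongs to the Gaussian orthogonal ensemble of order $m$. So $\mathbb E\operatorname{tr}A^2\ge m^2$ and $\mathbb E\operatorname{tr}A^4=2m^3+5m^2+5m\le12m^3$. Hölder's inequality gives $\mathbb E\operatorname{tr}|A|\ge m^{3/2}/\sqrt{12}$. Since $A$ and $-A$ have the same distribution, $\mathbb E\Psi(V)\ge m^{3/2}/(7\sqrt n)$.

By (11), $\Psi(V)$ is a $\sqrt{2m/(nq)}$-Lipschitz function of the entries of the $Y^i$. Hence

$$\Pr\Big(\Psi(V)<\frac{m^{3/2}}{8\sqrt n}\Big)\le\exp\Big(-\frac{qm^2}{4\cdot56^2}\Big)\le e^{-2nm\ln n}.$$

Put $\delta=1/(240\sqrt n)$. For large $n$, the matrices $V$ have a $\delta$-net in the spectral norm with at most $(3/\delta)^{nm}\le e^{nm\ln n}$ elements. Under (a), moving $V$ by $\delta$ changes $\Psi(V)$ by at most $6m\delta\le m^{3/2}/(40\sqrt n)$. A union bound over the net and over $m$ proves (c). □

THEOREM 2. *Let $P$ be the cube, let $\varepsilon\in(0,1]$ be fixed, and let the Hessians be given by (10) with polynomially bounded $p\ge0$. With probability tending to one,*

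$$N(\varepsilon)=\min\{p+1,n\}^{n/4}\,e^{O(n\ln\ln n)},\tag{12}$$

*and, if $p\ge\ln^2n$,*

$$N_{\rm dc}(\varepsilon)=n^{n/2}\,e^{O(n\ln\ln n)}.\tag{13}$$

*The error terms may have either sign.*

*Proof.* Assume that $n$ is large and that the conclusions of Lemma 7 hold. Put $q'=\min\{q,n\}$. In this proof $B^i=H^{-1/2}Q^iH^{-1/2}$, so the trace in (2) equals $\operatorname{tr}(I+B^i)^{-1}$. By Theorem 1, formula (12) follows from the corresponding estimates for $\Phi(\varepsilon)$.

*Upper bound in (12).* If $\|B^i\|\le1/2$, then

$$\operatorname{tr}(I+B^i)^{-1}\le n-\operatorname{tr}B^i+2\|B^i\|_F^2.\tag{14}$$

For $q\le n$ take $H^{-1}=t(I+\bar Q/6)$ with $t=1/(600\sqrt q)$. Then $\|B^i\|\le9t/2$ and

$$\operatorname{tr}B^i\ge t\Big(\frac n{12\sqrt q}-\ln n\Big)\ge\frac{tn}{13\sqrt q}\ge42nt^2\ge2\|B^i\|_F^2.$$

For $q>n$ take $H=6\sqrt n\,I$. Then $\|B^i\|_F^2\le1/4$ and $|\operatorname{tr}B^i|\le1/2$. In both cases $H$ is admissible by (14), and $H\preceq1200\sqrt{q'}\,I$. So $\Phi(\varepsilon)\le(1+1200\sqrt{q'}/\varepsilon)^{n/2}$.

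*Lower bound in (12).* Let $H$ be admissible, and work in an orthonormal eigenbasis with eigenvalues $h_1\le\dots\le h_n$. Put $k=\lceil m_0\ln n\rceil$. We claim that

$$j/h_j\le2401\sqrt{nk}\qquad(k<j\le n).\tag{15}$$

Assume $k<n$, and let $T=\max_{j>k}j/h_j$ be attained at $j=m$.

If $m\le2k$, let $V$ consist of the first $m$ eigenvectors. Since $H+Q^i\succ0$, we have $V^TQ^iV\succeq-h_mI$, so $\Psi(V)\le mh_m$. Lemma 7(c) gives $T\le10\sqrt{nm}\le10\sqrt{2nk}$.

If $m>2k$, let $B_1^i$ and $B_2^i$ be the principal submatrices of $B^i$ with indices $k+1,\dots,n$ and $k+1,\dots,m$, respectively. For a positive definite matrix, the inverse of a principal submatrix is dominated by the corresponding submatrix of the inverse. So $\operatorname{tr}(I+B^i_1)^{-1}\le n+1$. For $\beta>-1$ we have $1/(1+\beta)\ge1-\beta+\min\{\beta,0\}^2$. Together with eigenvalue interlacing, this gives

$$k+1+\operatorname{tr}B_1^i\ge\|(B_1^i)_-\|_F^2\ge\|(B^i_2)_-\|_F^2\ge\frac1m\big(\operatorname{tr}(B_2^i)_-\big)^2.\tag{16}$$

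We average (16) over $i$. Let $V$ consist of the eigenvectors $k+1,\dots,m$. Their number exceeds both $m/2$ and $m_0$. By (11), $\operatorname{tr}(B_2^i)_-\ge h_m^{-1}\operatorname{tr}(V^TQ^iV)_-$. By Lemma 7(c) and Jensen's inequality, the average of the right side of (16) is at least

$$\frac1m\cdot\frac{(m/2)^3}{100\,n\,h_m^2}=\frac{T^2}{800n}.$$

On the left side,

$$\frac1q\sum_i\operatorname{tr}B_1^i=\frac1{\sqrt q}\sum_{j>k}\frac{\bar Q_{jj}}{h_j}\le\frac{3T\ln n}{\sqrt q}\le3T\sqrt{k/n}.$$

So $t=T/\sqrt{nk}$ satisfies $t^2/800\le2+3t$. Hence $t\le2401$, which proves (15).

It follows that $1+h_j\ge j/(2401\sqrt{nk})$ for all $j\le n$, the case $j\le k$ being trivial. Since $k\le2K_2n\ln^2n/q'$,

$$\det(I+H/\varepsilon)\ge\frac{n!}{(2401\sqrt{nk})^n}\ge e^{-O(n)}\Big(\frac{\sqrt{q'}}{\ln n}\Big)^n.$$

This completes the proof of (12).

*Proof of (13).* Suppose that a splitting relaxation has accuracy $\varepsilon$ on $S$, and put $M=-q^{-1}\sum_iD^i$. Then $e_{S,M}\le\varepsilon$ on $S$. Since $-D^i\succeq0$ and $-D^i\succeq-Q^i$, formula (11) gives $\operatorname{tr}(V^TMV)\ge\Psi(V)$. By Lemma 7(c), the $m$-th smallest eigenvalue of $M$ is at least $\sqrt{m/n}/10$ for $m\ge m_0$. Therefore

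$$\det(I+nM/\varepsilon)\ge n^{-m_0}\prod_{m=1}^n\frac{\sqrt{nm}}{10}\ge n^ne^{-O(n)},$$

because $m_0\ln n\le K_2n$. The lower bound now follows from (5).

For the upper bound, apply Theorem 1 to the single Hessian $-3I$, for which $3(n+1)I$ is admissible. This gives at most $n^{n/2}e^{O(n\ln\ln n)}$ simplices of squared diameter at most $\varepsilon/3$. By (4), the splittings with $D^i=-3I$ have accuracy $\varepsilon$ on them. □

REMARK 3. With the spectral splitting, the affine underestimators of [14, Lemma 1] have an error of at most six times the squared diameter on these data. So they also attain (13). In this model, keeping the convex part of a splitting does not change the leading term, whereas giving up the splitting at least halves the exponent.

## 6. Conclusion

We have bounded from both sides the number of simplices needed for uniformly accurate convex underestimation of a system of quadratic functions. On a cube, the two bounds differ by a factor $O(L)^{n/2}$. For Gaussian data with polynomially many constraints, the number grows like $(p+1)^{n/4}$ until $p$ reaches $n$ and then levels off, up to factors $n^{o(n)}$. A grid of $e^{O(n)}$ boxes reaches the same fixed accuracy, so simplices come within a factor $n^{o(n)}$ of that count exactly when $p+1=n^{o(1)}$.

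The results are asymptotic and their constants are large. We have not given an efficient method for finding a good admissible matrix in general. It also remains open how much of the gain can be realized by bisection.

## References

1. Al-Khayyal, F.A., Larsen, C. and Van Voorhis, T. (1995), A relaxation method for nonconvex quadratically constrained quadratic programs, *Journal of Global Optimization* 6: 215–230.
2. Anstreicher, K.M. and Burer, S. (2005), D.C. versus copositive bounds for standard QP, *Journal of Global Optimization* 33: 299–312.
3. Atariah, D., Rote, G. and Wintraecken, M. (2017), Optimal triangulation of saddle surfaces, arXiv:1511.01361.
4. Bomze, I.M. and Locatelli, M. (2004), Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches, *Computational Optimization and Applications* 28: 227–245.
5. Burlacu, R., Hager, L. and Hildebrand, R. (2026), Optimal triangulations for piecewise linear approximations of non-convex variable products, arXiv:2604.04026.
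6. Edelsbrunner, H. and Grayson, D.R. (2000), Edgewise subdivision of a simplex, *Discrete and Computational Geometry* 24: 707–719.
7. Gusakova, A., Kabluchko, Z. and Thäle, C. (2021), The β-Delaunay tessellation II: The Gaussian limit tessellation, arXiv:2101.11316.
8. Kashin, B.S. (1977), Diameters of some finite-dimensional sets and classes of smooth functions, *Mathematics of the USSR-Izvestiya* 11: 317–333.
9. Last, G. and Penrose, M. (2018), *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.
10. Loh, P.-L. and Wainwright, M.J. (2012), High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity, *Annals of Statistics* 40: 1637–1664.
11. Pirani, F.M. (2026), DC decompositions and cutting-plane approximation: geometry and complexity, arXiv:2609.28319.
12. Pisier, G. (1981), Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique, Palaiseau.
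13. Pottmann, H., Krasauskas, R., Hamann, B., Joy, K. and Seibold, W. (2000), On piecewise linear approximation of quadratic functions, *Journal for Geometry and Graphics* 4(1).
14. Raber, U. (1998), A simplicial branch-and-bound method for solving nonconvex all-quadratic programs, *Journal of Global Optimization* 13: 417–432.
15. Vavasis, S.A. (1992), Approximation algorithms for indefinite quadratic programming, *Mathematical Programming* 57: 279–311.
16. Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press, Cambridge.
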